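# When Threshold Policies Stochastically Minimize the Age of Incorrect Information over Links with Random Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad and Ephremides showed that a randomized threshold policy minimizes the average of a non-decreasing function of the Age of Incorrect Information (**AoII**) under a rate constraint. Their model has a two-state mismatch process, one-slot transmissions and immediate acknowledgments. We strengthen the conclusion and weaken these hypotheses.

For finite-state systems with a stop-and-wait link and reliable feedback, we give a hazard condition under which every causal policy is dominated by a threshold policy, run after a start-up period. The threshold policy has the same update rate and error probability, and its long-run AoII is stochastically smaller. Under two non-degeneracy assumptions, the condition is also necessary. It holds for every i.i.d. finite-mean law of delay, loss and acknowledgment delay, both in the two-state model and for non-negatively correlated symmetric sources. It also holds for every finite irreducible Markov source with positive holding probabilities, if acknowledgments are immediate and stale packets are dropped.

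In the two-state case we find the optimal policy explicitly, and we determine exactly when transmitting as often as the budget allows is optimal for every penalty. This is so in the original model, where one rule that knows only the budget is optimal for all bounded penalties at once. With random delay, an AoII-optimal policy need not be error-optimal.

## I. Introduction

A remote monitor is harmed when its information is wrong, and the harm usually grows with the duration of the error. The AoII [2] measures this duration, and a penalty function converts it into the cost seen by an application. That function is rarely known accurately. Real links also have delays that vary from packet to packet. We ask which policies remain optimal in these circumstances.

Our starting point is the main result of Maatouk, Assaad and Ephremides [1, Theorems 1 and 2]. For a two-state mismatch chain and a one-slot Bernoulli channel, they prove that a mixture of two adjacent thresholds is optimal under a rate constraint. They compute it by a nested search that uses the penalty and all system parameters, and they show that it also minimizes the error probability.

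Later work has relaxed parts of this model. Chen and Ephremides [3] treat a binary symmetric source with bounded random delay, a linear penalty and no rate constraint. They prove that threshold one is optimal under a sufficient condition, and they study preemption in [4]. For general sources, Cosandal, Akar and Ulukus [5] obtain a multi-threshold structure in continuous time with exponential delay. Luo and Pappas [7] obtain a similar structure for a related metric. With phase-type delay and stale packets dropped, Cosandal, Ulukus and Akar [6] optimize within a prescribed class of threshold policies. For general sources whose stale packets are still delivered, Bountrogiannis et al. [8] leave threshold optimality open, and we do not settle that case.

Our contributions are the following.

- We prove a dominance theorem under a hazard condition, and a converse for non-degenerate systems (Theorem 1). Under a reachability assumption it yields optimal threshold policies for all non-decreasing penalties (Theorem 2). This covers the models of [1], [3] and, for sources with positive holding probabilities, [6], with any delay law of finite mean. A variant covers links with Markov memory.
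- For two-state systems satisfying the condition, we solve the constrained problem explicitly (Theorem 3). In particular, we solve the problem of [3] without its extra condition. We also characterize when the largest feasible update rate is best for all penalties (Corollary 1).
- In that last case, we give one rule that is optimal for all bounded penalties. It respects the budget on every sample path and uses no knowledge of the source, link or penalty (Theorem 4).
- For two-state systems, we show exactly when AoII-optimality and error-optimality are compatible (Proposition 3), and we give an example in which they are not.

Several ideas come from elsewhere. Limiting state–action frequencies are a standard tool for constrained decision processes [9]. For the ordinary Age of Information, stochastic-order optimality appears in [10], the benefit of waiting in [11], and thresholds fixed by an active rate constraint in [12]. The rule of Theorem 4 is in the spirit of drift-plus-penalty control [13], and tokens were used for the AoII in [14].

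Section II explains the approach and Section III sets up the model. Section IV states the main results. Section V discusses the error metric, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Why Compare Distributions?

In the model of [1], an error survives a slot with probability $\beta$ if the transmitter idles, and with probability $a<\beta$ if it transmits. Consider a policy in steady state that transmits at rate $r$, and only during errors. Let $\tau_k$ be the probability that the age is at least $k$, and let $x_k$ be the rate of transmissions at such ages. Then $r$ determines $\tau_1$, and

$$
\tau_{k+1}=\beta\tau_k-(\beta-a)x_k\ \ge\ \beta\tau_k-(\beta-a)\min\{r,\tau_k\}. \tag{1}
$$

The right side is non-decreasing in $\tau_k$, and a threshold policy attains equality for every $k$. That policy therefore minimizes all tail probabilities together, and the penalty plays no part.

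With random delay this argument breaks down. A packet sent at a small age continues to act at larger ages. It can also occupy the link after its error has ended and another has begun. We will replace (1) by an identity that accounts for both effects.

## III. Model and Formulation

### A. System Model

Time is slotted. The system has a *phase* $Y_t$ in a finite set. Each phase is GOOD or BAD, and $\mathcal B$ denotes the set of BAD phases. An *error* is a run of BAD slots. The age is $S_t=0$ if $Y_t$ is GOOD, and $S_t=S_{t-1}+1$ otherwise.

The slots in which the link is free are called *epochs*, and slot $0$ is one. At an epoch the transmitter knows $(Y_t,S_t)$ and either idles ($\psi_t=0$) or starts an *attempt* ($\psi_t=1$). Between epochs, $\psi_t=0$. Attempts may be disallowed in GOOD phases.

Each decision starts a *block* $(R,Y_{t+1},\dots,Y_{t+R})$, and $t+R$ is the next epoch. Given the whole past, the law of the block depends only on $(Y_t,\psi_t)=(y,u)$. We write it as $\mathbb P_{y,u}$, counting time from the start of the block. An idle block has $R=1$. An attempt has $R\ge1$ and finite mean length, and the transmitter cannot choose to interrupt it.

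A *two-phase system* has one GOOD phase $0$, in which no attempts are made, and one BAD phase $1$. Under idling, these phases persist with probabilities $\alpha<1$ and $\beta>0$, respectively.

In the following three models, each attempt draws an independent copy of $(D,R,h)$. Here $D\ge1$ is the delivery delay and $R\ge D$ is the round-trip time, with $\mathbb ER<\infty$. The variable $h\in\{0,1\}$ indicates success, and $p_s=\Pr(h=1)>0$. The joint law is otherwise arbitrary. The acknowledgment reports $(D,h)$.

**Model 1 (two-state mismatch).** The phase is a two-state chain with $0<\alpha<1$ and $1/2\le\beta\le1$. A delivery inverts the value that the chain would otherwise take in that slot. For $D=R=1$ this is the model of [1], with $a=(1-p_s)\beta+p_s(1-\beta)$. The assumption $a<\beta$ made there is equivalent to $\beta>1/2$. For $\alpha=\beta$ and bounded $R=D$, it is the model of [3].

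**Model 2 (symmetric source).** An $N$-valued source $X_t$ keeps its value with probability $\alpha\in[1/N,1)$ and otherwise jumps to a uniformly chosen other value. The estimate $\hat X_t$ is the last delivered sample, and $Y_t=\mathbf 1\{X_t\ne\hat X_t\}$. Here $\beta=1-(1-\alpha)/(N-1)$.

In these two models, a packet sent in the GOOD phase has no effect on the mismatch. It can be replaced by idling for a simulated round-trip time, so we treat both models as two-phase systems.

**Model 3 (general source, stale packets dropped).** The source is any finite irreducible Markov chain with positive holding probabilities. The phase is $Y_t=(X_t,\hat X_t)$, and $\mathcal B$ is any set of off-diagonal pairs, such as $\{|x-\hat x|\ge c\}$ with $c>0$. Acknowledgments are immediate. As in [6], if the source changes at or before the delivery time, the packet is dropped and the block ends at that change.

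### B. System Dynamics

Let $L$ be the first time in $\{0,\dots,R\}$ at which a block is GOOD, with $L=\infty$ if there is none. If the block starts at age $s$, then $S_j=s+j$ for $j<L$. For $j\ge L$, the age $S_j$ does not depend on $s$. Define matrices indexed by $\mathcal B$:

$$
\begin{aligned}
P(y,y')&=\mathbb P_{y,0}(Y_1=y'),\\
Q_j(y,y')&=\mathbb P_{y,1}(R=j,\ L>j,\ Y_j=y'), && j\ge1,\\
B_j(y,y')&=\mathbb P_{y,1}(R>j,\ L>j,\ Y_j=y'), && j\ge0.
\end{aligned}\tag{2}
$$

We assume the following throughout.

- **(A1)** Each $B_j$ is diagonal. That is, the phase stays fixed until the error or the attempt ends. This is automatic in a two-phase system.
- **(A2)** From each BAD phase, an attempt ends in a GOOD phase with positive probability. Moreover, either $P$ has spectral radius below one or the system is two-phase.

The *persistent* policy transmits at every BAD epoch and idles at every GOOD epoch. Start it at an epoch in phase $y$. Let $G_j(y,y')$ be the probability that slots $0,\dots,j$ are all BAD and $Y_j=y'$. Then $G_0=B_0=I$ and

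$$
G_j=B_j+\sum_{i=1}^{j}Q_iG_{j-i}. \tag{3}
$$

Our *hazard condition* is the entrywise inequality

$$
K_j:=PG_{j-1}-G_j\ \ge 0\qquad\text{for all }j\ge1. \tag{4}
$$

It says that postponing persistent transmission by one slot does not help to end the current error. In the model of [1], it reads $a\le\beta$. For links with memory we use the variant

$$
P=\beta I,\qquad (B_j+Q_j)\mathbf 1\le\beta B_{j-1}\mathbf 1\quad\text{for all }j\ge1. \tag{5}
$$

**Proposition 1 (Admissible Models).**

*(a) Models 1–3 satisfy (A1), (A2) and (4).*

*(b) In Model 1 with $\beta<1$, or in Model 2, give the link a finite state $\ell$ that is known to the transmitter and changes only when an attempt ends. Let the joint law of $(D,R,h)$ and the next link state depend on $\ell$, with $\mathbb ER<\infty$ and $p_s>0$ for each $\ell$. With $\ell$ adjoined to the phase, (A1), (A2) and (5) hold.*

*Proof.* See Appendix A. ∎

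### C. Problem Formulation

Let $F(y,s)\in[0,\infty)$ be non-decreasing in $s\ge0$. In Model 3 this includes every product $f(S_t)g(X_t,\hat X_t)$ with $f,g\ge0$ and $f$ non-decreasing. For $\delta\in(0,1]$, we optimize over all causal randomized policies:

$$
\begin{aligned}
\text{minimize}\quad &J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi F(Y_t,S_t)\\
\text{subject to}\quad &C_\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi\psi_t\le\delta .
\end{aligned}\tag{6}
$$

To attain the optimum from the given initial state, we use a reachability assumption.

- **(A3)** For each GOOD phase, some policy reaches it at an epoch with finite expected time and finite expected accumulated penalty.

This holds trivially in a two-phase system with $S_0=0$. In Model 3 it holds whenever $F$ grows polynomially. One delivers the desired estimate and then waits for the desired source value, which takes a time with a geometric tail.

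## IV. Problem Optimization

### A. Frequency Approach

We describe a policy by the following frequencies per slot.

- $m(y,u)$ is the frequency of epochs with phase $y$ and action $u$. We call $m$ the *marginal*.
- $w_k(y)$ and $x_k(y)$ are the frequencies of idle decisions and of attempts, respectively, in phase $y\in\mathcal B$ at age at least $k$.
- $\tau_k(y)$ is the frequency of slots with phase $y\in\mathcal B$ and age at least $k$.

The quantities $w_k,x_k,\tau_k$ are row vectors. For all $k\le1$, we have $w_k=m(\cdot,0)$ and $x_k=m(\cdot,1)$ on $\mathcal B$. The following quantities are linear in $m$:

$$
\begin{aligned}
\eta_k(y')&=\sum_{y,u}m(y,u)\,\mathbb P_{y,u}(L\le R,\ Y_R=y',\ S_R\ge k),\\
\zeta_k(y')&=\sum_{y,u}m(y,u)\sum_{j\ge0}\mathbb P_{y,u}(L\le j<R,\ Y_j=y',\ S_j\ge k),\\
\nu(y')&=\sum_{y,u}m(y,u)\sum_{j\ge0}\mathbb P_{y,u}(j<R,\ Y_j=y').
\end{aligned}
$$

A *profile* is a non-negative triple $(m,w,x)$, with $w_k$ and $x_k$ non-increasing in $k$ and given by $m$ for $k\le1$, such that

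$$
\sum_u m(y',u)=\sum_{y,u}m(y,u)\mathbb P_{y,u}(Y_R=y')\ \ \forall y',\qquad \sum_{y,u}m(y,u)\mathbb E_{y,u}R=1, \tag{7}
$$

$$
w_k+x_k=w_{k-1}P+\sum_{j\ge1}x_{k-j}Q_j+\eta_k,\qquad k\ge1. \tag{8}
$$

Its rate is $r=\sum_y m(y,1)$. Its tails and cost are

$$
\tau_k=w_k+\sum_{j\ge0}x_{k-j}B_j+\zeta_k, \tag{9}
$$

$$
J=\sum_y\nu(y)F(y,0)+\sum_{k\ge1}\sum_{y\in\mathcal B}\tau_k(y)\,[F(y,k)-F(y,k-1)]. \tag{10}
$$

The profiles form a convex set.

**Lemma 1 (Limit Profiles).** *Under any policy $\pi$, every coordinatewise limit point of the expected frequencies over $[0,T)$ is a profile, and its slot frequencies are given by (9). It satisfies $r\le C_\pi$ and $J\le J_\pi$.*

*Proof.* See Appendix B. ∎

### B. Structural Results

A *threshold policy* has a level $n(y)\in\{1,2,\dots,\infty\}$ for each BAD phase $y$. At an epoch in that phase, it idles if $S_t<n(y)$, transmits if $S_t>n(y)$, and transmits with a fixed probability $\mu(y)$ if $S_t=n(y)$. In each GOOD phase it transmits with a fixed probability.

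A *threshold profile* is a profile in which, for every $k$ and $y$, either $w_k(y)=0$ or $x_k(y)=x_1(y)$. Every limit profile of a threshold policy has this property.

**Lemma 2 (Threshold Profiles).** *Each non-negative solution $m$ of (7) is the marginal of exactly one threshold profile. It is computed recursively and coordinatewise by*

$$
v_k=w^*_{k-1}P+\sum_{j\ge1}x^*_{k-j}Q_j+\eta_k,\qquad x^*_k=\min\{v_k,x_1\},\qquad w_k^*=(v_k-x_1)^+ . \tag{11}
$$

*Let $\tau^*_k$ and $J^*(m)$ be its tails and cost. Under (A3), some policy has frequencies converging to this profile and has cost $J^*(m)$. That policy consists of a randomized start-up period of finite mean, followed by a threshold policy.*

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 1 (Stochastic Dominance).** *Assume (A1) and (A2). For a profile with tails $\tau_k$, let $\tau_k^*$ be the tails of the threshold profile with the same marginal.*

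*(a) If (4) holds, then for every profile*
$$\tau_k^*(y)\le\tau_k(y)\qquad\text{for all }k\ge1\text{ and }y\in\mathcal B .$$

*(b) Suppose that $P$ has positive diagonal, and that the phases at epochs form an irreducible chain under the persistent policy. If (4) fails, then some policy started in a GOOD phase has a limit profile with $\tau_k(y)<\tau_k^*(y)$ for some $k$ and $y$.*

*(c) If (5) holds, then $\tau^*_k\mathbf 1\le\tau_k\mathbf 1$ for every profile and all $k\ge1$.*

*Proof.* See Appendix D. ∎

Because the marginal is preserved, so are the update rate, the link occupancy and the distribution of the phase.

### C. Optimal Policy

**Theorem 2 (Constrained Optimum).** *Assume (A1)–(A3). Suppose that (4) holds, or that (5) holds and $F$ depends only on the age. Then (6) has an optimal policy that is a threshold policy after a randomized start-up period of finite mean. Its marginal minimizes the convex function $J^*(m)$ over the polytope given by $m\ge0$, (7) and $r\le\delta$.*

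*Proof.* The polytope is compact, and it is non-empty because never transmitting is feasible. By (9) and (11), each $\tau_k^*$ is continuous in $m$. Hence $J^*$ is lower semicontinuous and attains its minimum. By Lemma 1 and Theorem 1, no feasible policy costs less than this minimum, and Lemma 2 attains it. Finally, $J^*(m)$ is the least value of the linear cost (10) among profiles with marginal $m$, so it is convex. ∎

From now on we consider a two-phase system with $S_0=0$ and $F(y,s)=f(s)$, normalized so that $f(0)=0$. No start-up period is then needed. Let $\tau_k^{\rm p}$ and $J_{\rm p}$ be the tails and cost of the persistent policy. Put

$$
e_0=\frac{1-\alpha}{2-\alpha-\beta},\qquad \gamma_k=\mathbb P_{1,1}(L\le R,\ S_R<k),\qquad \vartheta=\frac{1-\alpha}{\gamma_1+(1-\alpha)\mathbb E_{1,1}R},
$$

$$
\frac1{r_n}=\frac1\vartheta+\frac1{e_0}\sum_{i=2}^n\gamma_i\beta^{1-i}. \tag{12}
$$

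Here $e_0$ is the error probability without transmissions. Since $\gamma_i\ge\gamma_1>0$, the sequence $r_n$ decreases strictly from $r_1=\vartheta$ to $r_\infty=0$.

**Proposition 2 (Rates and Tails).** *In a two-phase system, the solutions of (7) are indexed by their rate $r\in[0,\vartheta]$. For $r_{n+1}<r\le r_n$, the threshold profile is attained by the policy $\pi_r$ with level $n$ and probability*

$$
\mu=\frac{\beta(r/r_{n+1}-1)}{1-r/r_n+\beta(r/r_{n+1}-1)} . \tag{13}
$$

*The policy $\pi_0$ never transmits. Whether or not (4) holds,*

$$
\tau_k^*(r)=\frac r\vartheta\,\tau_k^{\rm p}+e_0\Big(1-\frac r\vartheta\Big)G_{k-1}+e_0\sum_{i=1}^{k-1}\beta^{i-1}\Big(1-\frac r{r_i}\Big)^{+}K_{k-i}. \tag{14}
$$

*Proof.* See Appendix E. ∎

Write $\Delta_k=f(k)-f(k-1)$. Under (4), define $\Phi_0=\sum_{k\ge1}G_{k-1}\Delta_k$ and $\Phi_i=\sum_{j\ge1}K_j\Delta_{i+j}$ for $i\ge1$. With $\inf\emptyset=\infty$, let

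$$
\Gamma_n=e_0\Big(\Phi_0+\vartheta\sum_{i=1}^n\frac{\beta^{i-1}\Phi_i}{r_i}\Big),\qquad n_f=\inf\{n\ge1: J_{\rm p}\le\Gamma_n\}. \tag{15}
$$

**Theorem 3 (Explicit Solution).** *Consider a two-phase system satisfying (A2), with $S_0=0$.*

*(a) Assume (4). If $J_{\rm p}<\infty$, then $\pi_{r^*}$ solves (6), where*
$$r^*=\min\{\delta,\ r_{n_f}\}.$$
*If $J_{\rm p}=\infty$, then $\pi_0$ solves (6).*

*(b) If (4) fails and $\tau_1^{\rm p}<e_0$, then there are a bounded non-decreasing $f$ and a budget $\delta$ for which no threshold policy is optimal.*

*Proof.* See Appendix F. ∎

For a binary symmetric source and $f(s)=s$, the test for $n_f=1$ is $J_{\rm p}\le\frac12(1+\beta\sum_{j\ge0}G_j)$. An inequality of this form appears in the sufficient condition of [3]. Theorem 3 also gives the optimum when the test fails.

**Corollary 1 (One Policy for All Penalties).** *In a two-phase system satisfying (4), the policy $\pi_{\min\{\delta,\vartheta\}}$ is optimal for every non-decreasing $f$ and every $\delta$ if and only if*

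$$
\tau_1^{\rm p}\le e_0\qquad\text{and}\qquad\tau_k^{\rm p}\le e_0\beta G_{k-2}\quad\text{for all }k\ge2. \tag{16}
$$

*Condition (16) holds in each of the following cases.*

1. *Every attempt lasts one slot, as in [1].*
2. *The system is Model 1 with $\beta\ge\alpha$, $R=D$ and $h$ independent of $D$, and the delay is new better than used:*
$$\Pr(D>i+j)\le\Pr(D>i)\Pr(D>j)\qquad\text{for all }i,j\ge0.$$

*Proof.* See Appendix F. ∎

The second case includes constant, uniform and geometric delays.

### D. Algorithm Implementation

In the model of [1], $\gamma_k=1-a$ and $\vartheta=(1-\alpha)/(2-\alpha-a)$. For $\delta<\vartheta$, summing (12) gives the optimal level

$$
n=1+\Big\lfloor\log_{1/\beta}\big(1+(1-\beta)\kappa\big)\Big\rfloor,\qquad \kappa=\frac{e_0}{1-a}\Big(\frac1\delta-\frac1\vartheta\Big), \tag{17}
$$

or $n=1+\lfloor\kappa\rfloor$ if $\beta=1$. Formulas (13) and (17) replace both searches in [1]. They need no truncation and do not involve $f$.

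The system parameters can be dispensed with as well. Let $N_t$ be the number of attempts started before slot $t$, and consider the rule

$$
\text{transmit at epoch }t\iff S_t\,(\delta t-N_t-1)\ \ge\ \sqrt{t+1}. \tag{18}
$$

**Theorem 4 (A Rule That Knows Only the Budget).** *In a two-phase system satisfying (A2), with $S_0=0$, rule (18) keeps $N_t\le\delta t$ for all $t$ on every sample path. Its expected frequencies converge to those of $\pi_{\min\{\delta,\vartheta\}}$.*

*If (4) and (16) hold, the rule solves (6) for every bounded non-decreasing $f$. If in addition the system is Model 1 or 2, it does so for every non-decreasing $f$ with $\sum_kf(k)\beta^k<\infty$.*

*Proof.* See Appendix G. ∎

## V. Comparison with the Error Framework

In [1], the AoII-optimal policy also minimizes the error probability. The next result shows how far this extends.

**Proposition 3 (Compatibility).** *In a two-phase system, assume (4), $J_{\rm p}<\infty$ and $\tau_1^{\rm p}<e_0$. A policy that is both AoII-optimal and error-optimal under the budget $\delta$ exists if and only if $\min\{\delta,\vartheta\}\le r_{n_f}$.*

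*Proof.* The error probability of a profile depends only on its marginal. By (14) it equals $e_0-(e_0-\tau_1^{\rm p})r/\vartheta$. A feasible policy is therefore error-optimal exactly when all its limit profiles have rate $\bar r=\min\{\delta,\vartheta\}$.

If $\bar r\le r_{n_f}$, then $\pi_{\bar r}$ is optimal in both senses. Otherwise, every error-optimal policy costs at least $J^*(\bar r)$. This exceeds $J^*(r_{n_f})$, because $J^*$ is strictly increasing on $[r_{n_f},\vartheta]$ by Appendix F. ∎

## VI. Numerical Examples

### A. One-Slot Transmissions

Take the parameters $\alpha=0.2$, $\beta=0.9$ and $p_s=0.8$ used in [1], with $\delta=0.1$. Then $a=0.26$, and (13) and (17) give $n=7$ and $\mu\approx0.55$. This single policy minimizes the mean AoII, all its higher moments and every deadline-violation probability.

### B. A Link on Which Waiting Is Better

Take a binary symmetric source with $\alpha=\beta=3/4$, no losses, $f(s)=s$ and $\delta=1$. Let $D=R$ equal $1$ or $60$ with equal probability. Then $e_0=G_1=1/2$, and (4) gives $\sum_jG_j\le3$. Hence $\Gamma_1\le13/8$.

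During a long attempt, $\mathbb ES_{j+1}\ge\frac34\mathbb ES_j+\frac12$ for $j<59$. Thus $\mathbb ES_j\ge2-(3/4)^j$ for $j\le59$, and the attempt accumulates an expected penalty of at least $116$. Also $1/\vartheta=4\gamma_1+30.5\le34.5$. Therefore

$$
J_{\rm p}\ \ge\ \frac\vartheta2\cdot116\ \ge\ \frac{116}{69}\ >\ \frac{13}{8},
$$

so $n_f\ge2$. Here $J_{\rm p}<\infty$ because $\tau_k^{\rm p}\le\beta^{k-1}$, and $\tau_1^{\rm p}<e_0$ by (21) below. Although the budget is not binding, the optimal transmitter waits, and no AoII-optimal policy is error-optimal.

## VII. Conclusion and Future Work

Under a hazard condition, moving transmissions to the oldest errors improves the whole distribution of the AoII without changing the resources used. This gives optimal threshold policies for a broad class of sources and links, and an explicit solution for two-phase systems. Our results do not cover lost acknowledgments, several packets in flight, discretionary preemption, or general sources whose stale packets are delivered. These are natural next cases.

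## Appendix A: Proof of Proposition 1

*Models 1 and 2, with or without link memory.* Assumption (A1) is immediate. An attempt ends in a GOOD phase with probability at least $\mathbb E[h\beta^D\alpha^{R-D}]>0$ in Model 1, and at least $\mathbb E[h\alpha^R]>0$ in Model 2. Since $P=\beta I$, (A2) follows.

Given the past and the link variables, an error survives the next slot with probability at most $\beta$. In Model 1 this probability is $\beta$ or $1-\beta\le\beta$. In Model 2 the conditioning determines $\hat X_{t+1}$, and the source takes that value with probability at least $(1-\alpha)/(N-1)=1-\beta$. This proves (5). Without link memory it also gives $G_j\le\beta G_{j-1}$, which is (4).

*Model 3.* The phase is constant until an attempt ends, which gives (A1). A delivery has positive probability and produces a GOOD phase. Under idling, the source eventually returns to the estimate, so $P$ has spectral radius below one. This gives (A2).

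For (4), fix the estimate and a source path over slots $0,\dots,j$ that is BAD throughout relative to that estimate. The error survives exactly when there is no delivery. Split the path into runs on which the source is constant. Each run starts at an epoch.

Let $q(l)$ be the probability that back-to-back attempts produce no delivery within $l$ slots. Under the persistent policy, the conditional survival probability is $\prod_iq(l_i)$, where run $i$ contains $l_i+1$ slots. Idling in slot $0$ replaces the first factor by $q((l_1-1)^+)\ge q(l_1)$. Summing over paths with a given endpoint yields $G_j\le PG_{j-1}$. ∎

## Appendix B: Proof of Lemma 1

We prove a weighted version, which is also used in Appendix G. Let $\phi_t\in[0,1]$ be determined by the history before the decision in slot $t$. Suppose that $|\phi_{t+1}-\phi_t|\to0$ uniformly over sample paths. Count slot $t$ with weight $\phi_t$. Pass to a subsequence along which all expected frequencies converge and the expected average weight tends to some $\omega$. We claim that (7)–(9) hold, with $\omega$ in place of $1$ in (7).

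Every epoch $t\ge1$ is the end of exactly one block. That block starts at some time $t-j$ and has $R=j$. If $L>j$, then $S_t\ge k$ is equivalent to $S_{t-j}\ge k-j$. If $L\le j$, the event $S_t\ge k$ depends on the block alone.

Sum over $j$ and over the initial phase and action of the block, and average over $t<T$. For fixed $j$, replacing $\phi_t$ by $\phi_{t-j}$ and shifting the time index changes the average by $o(1)$. We may then condition at the start of the block. The $j$th term is at most $\max_{y,u}\mathbb P_{y,u}(R\ge j)$, which is summable. Dominated convergence gives (8) and the first part of (7).

Likewise, every slot $t$ lies in exactly one block, which starts at a time $t-j$ with $0\le j<R$. The same argument gives (9), the phase frequencies $\nu$, and the normalization in (7).

Now take $\phi_t\equiv1$. The bound $r\le C_\pi$ is immediate. Writing $F$ as a sum of its non-negative increments and applying Fatou's lemma gives $J\le J_\pi$. ∎

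## Appendix C: Proof of Lemma 2

*Existence and uniqueness.* In a threshold profile, $w_k\ge0$ and $x_k\le x_1$, and one of these is an equality in each coordinate. Together with (8), this forces (11).

Conversely, define the sequences by (11). Equation (7) gives $v_1=w_1+x_1$, so the values at $k=1$ agree with $m$. If $w_i^*$ and $x_i^*$ are non-increasing up to index $k$, then $v_{k+1}\le v_k$, because $\eta_{k+1}\le\eta_k$. By induction, all three sequences are non-negative and non-increasing. Since $v_k=w_k^*+x_k^*$, they form a threshold profile.

*Mass at infinite age.* Letting $k\to\infty$ in (8) gives

$$
w^*_\infty+x^*_\infty=w^*_\infty P+x^*_\infty\sum_jQ_j .
$$

By (A2), every row sum of $\sum_jQ_j$ is below one. Multiplying by $\mathbf 1$ therefore gives $x_\infty^*=0$, and then $w_\infty^*=w_\infty^*P$. Hence $w_\infty^*=0$, unless the system is two-phase with $\beta=1$.

In that exceptional case, $w_\infty^*>0$ forces $x_k^*=x_1$ for all $k$, so $x_1=0$. The profile then has $\tau_k^*=1$ for all $k$. Never transmitting attains it, with cost $\lim_sF(1,s)=J^*(m)$. We may thus assume that $v_k\to0$.

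*The policy.* Put $\varrho(y,0)=\sum_um(y,u)$ for GOOD $y$, and $\varrho(y,s)=v_s(y)-v_{s+1}(y)$ for BAD $y$ and $s\ge1$. In these two kinds of state, transmit with probabilities

$$
\frac{m(y,1)}{\varrho(y,0)}\qquad\text{and}\qquad\frac{x_s^*(y)-x^*_{s+1}(y)}{\varrho(y,s)},
$$

respectively. Let $n(y)=\sup\{k:v_k(y)\ge x_1(y)\}$. The second probability is $0$ for $s<n(y)$ and $1$ for $s>n(y)$. Completing the definition accordingly on states of zero mass gives a threshold policy.

By (7) and the successive differences of (8), $\varrho$ is a finite invariant measure for the chain of states at epochs under this policy. It is therefore supported on positive recurrent classes. Each such class contains a GOOD state. Otherwise, (A2) would exclude attempts in the class, and the age would increase forever.

Give class $c$ the weight $\omega_c$ obtained by summing, over its states, $\varrho$ times the mean block length. By (7), these weights sum to one. At time $0$, draw $c$ with probability $\omega_c$. Use (A3) to reach a GOOD state of $c$, and then follow the threshold policy.

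Returns to that state form a renewal process with finite mean cycle length. By the renewal–reward theorem, the epoch frequencies given $c$ converge to $\varrho|_c/\omega_c$. By Wald's identity, the limiting average cost given $c$ is at most the mean cycle cost divided by the mean cycle length. The start-up period contributes nothing in the limit. Averaging over $c$ gives the required profile and $J_\pi\le J^*(m)$. Lemma 1 gives the reverse inequality. ∎

## Appendix D: Proof of Theorem 1

Put $\hat w_k=w_k-w_k^*$, and define $\hat x_k$ and $\hat\tau_k$ in the same way. The two profiles share $m$, and hence $\eta_k$ and $\zeta_k$. Also $\hat w_k=\hat x_k=0$ for $k\le1$.

We use formal power series, such as $\hat w=\sum_k\hat w_kz^k$ and $Q=\sum_jQ_jz^j$. Equations (8), (9) and (3) become

$$
\hat x(I-Q)=\hat w(zP-I),\qquad \hat\tau=\hat w+\hat xB,\qquad B=(I-Q)G .
$$

Eliminating $\hat x$ gives $\hat\tau=\hat w(I+zPG-G)$. In terms of coefficients,

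$$
\hat\tau_k=\sum_{i=1}^{k-1}\hat w_i\,K_{k-i}. \tag{19}
$$

This identity does not use (4).

**Part (a).** We show by induction that $\hat\tau_k\ge0$ and $\hat w_k\ge0$. Suppose that $\hat w_i\ge0$ for all $i<k$. By (4) and (19), $\hat\tau_k\ge0$.

Fix $y$. If $w_k^*(y)=0$, then $\hat w_k(y)=w_k(y)\ge0$. Otherwise $x_i^*(y)=x_1(y)$ for every $i\le k$, so $\hat x_i(y)\le0$ for these $i$. Since each $B_j$ is diagonal,

$$
\hat w_k(y)=\hat\tau_k(y)-\sum_{j\ge0}\hat x_{k-j}(y)B_j(y,y)\ \ge\ 0 .
$$

This completes the induction.

**Part (b).** Suppose that $K_j(y,y')<0$. Start in a GOOD phase, and let $s$ be the least age at which phase $y$ can occur at an epoch under the persistent policy. Let $\pi'$ agree with the persistent policy, except that it idles with probability $1/2$ in the states $(y,s)$ and $(y,s+1)$.

Under either policy, and from any epoch, the state $(y,s)$ is reached within a bounded number of epochs with probability bounded away from zero. This follows from (A2) and irreducibility. Thus $(y,s)$ is positive recurrent, and both policies have limiting profiles. Since $P(y,y)>0$, the policy $\pi'$ idles in $(y,s+1)$ with positive frequency.

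Under $\pi'$, phase $y$ still cannot occur at an epoch with age below $s$. If it did, the block containing the last GOOD slot and all later blocks would have used only persistent actions. By irreducibility, the persistent policy could produce the same blocks, contrary to the choice of $s$.

At time $0$, choose $\pi'$ with probability $\varepsilon$ and the persistent policy otherwise. In the resulting profile:

- $w_k$ vanishes outside coordinate $y$, and $w_k=0$ for $k\ge s+2$;
- $x_k(y)=x_1(y)$ for $k\le s$;
- $0<w_{s+1}(y)\le x_1(y)-x_{s+1}(y)$, if $\varepsilon>0$ is small enough.

The profile therefore agrees with (11) up to index $s$. Moreover, $v_{s+1}=w_{s+1}+x_{s+1}\le x_1$, so $w_k^*=0$ for all $k>s$. The only non-zero entry of $\hat w$ is thus $\hat w_{s+1}(y)$. By (19),

$$
\hat\tau_{s+1+j}(y')=w_{s+1}(y)K_j(y,y')<0 .
$$

**Part (c).** Let $H=-\hat x/(1-\beta z)$. Since $P=\beta I$, we have $\hat w=H(I-Q)$. Hence

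$$
H_k=\beta H_{k-1}-\hat x_k=\hat w_k+\sum_{j\ge1}H_{k-j}Q_j .
$$

For each $k$ and $y$, the threshold property gives $\hat x_k(y)\le0$ or $\hat w_k(y)\ge0$. Using the first or the second expression accordingly, induction shows that $H_k\ge0$. Finally, $\hat\tau=H[I-Q-(1-\beta z)B]$, so by (5),

$$
\hat\tau_k\mathbf 1=\sum_{j\ge1}H_{k-j}(\beta B_{j-1}-B_j-Q_j)\mathbf 1\ \ge0 .\qquad∎
$$

## Appendix E: Proof of Proposition 2

Equations (7) read

$$
(1-\alpha)m(0,0)=(1-\beta)w_1+\gamma_1r,\qquad m(0,0)+w_1+r\,\mathbb E_{1,1}R=1 .
$$

They give $w_1=e_0(1-r/\vartheta)$, and their solution is non-negative exactly when $0\le r\le\vartheta$.

Suppose that $k\ge2$ and $x_i^*=r$ for all $i<k$. Since $\eta_k=r\,\mathbb P_{1,1}(L\le R,\ S_R\ge k)$ and $\sum_jQ_j=\mathbb P_{1,1}(L>R)$, recursion (11) gives $v_k-r=\beta w^*_{k-1}-r\gamma_k$. By induction and (12),

$$
v_k-r=e_0\beta^{k-1}(1-r/r_k)
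$$

up to and including the first index at which this is negative. Thus $w_k^*=e_0\beta^{k-1}(1-r/r_k)^+$ for all $k\ge1$.

If $r_{n+1}<r\le r_n$, the level is $n$. At age $n$, idle decisions have frequency $w_n^*$ and attempts have frequency $r-v_{n+1}$. This gives (13).

Now mix the threshold profiles of rates $0$ and $\vartheta$ with weights $1-r/\vartheta$ and $r/\vartheta$. The mixture has rate $r$, and

$$
w_i=e_0\beta^{i-1}(1-r/\vartheta),\qquad \tau_k=e_0\beta^{k-1}(1-r/\vartheta)+\tau_k^{\rm p}\,r/\vartheta .
$$

Apply (19) to this mixture, and use the telescoping sum $\sum_{i=1}^{k-1}\beta^{i-1}K_{k-i}=\beta^{k-1}-G_{k-1}$. The result is (14). ∎

## Appendix F: Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** By Theorem 2, it suffices to minimize $J^*(r)=\sum_k\Delta_k\tau_k^*(r)$ over $0\le r\le\min\{\delta,\vartheta\}$. All terms in (14) are non-negative. With the convention $0\cdot\infty=0$,

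$$
J^*(r)=\frac r\vartheta J_{\rm p}+e_0\Big(1-\frac r\vartheta\Big)\Phi_0+e_0\sum_{i\ge1}\beta^{i-1}\Big(1-\frac r{r_i}\Big)^+\Phi_i . \tag{20}
$$

If $J_{\rm p}=\infty$, every positive rate has infinite cost, so $\pi_0$ is optimal.

Suppose that $J_{\rm p}<\infty$. Under the persistent policy, epochs of age one have some frequency $c>0$. Hence $\tau_k^{\rm p}\ge cG_{k-1}$, and $\Phi_0<\infty$.

If $\Gamma_n<\infty$, then $J^*$ is affine on $[r_{n+1},r_n]$ with slope $(J_{\rm p}-\Gamma_n)/\vartheta$. If $\Gamma_n=\infty$, then $J^*$ is infinite on $[0,r_n)$. The sequence $\Gamma_n$ is non-decreasing, and $J^*(r)\to J^*(0)$ as $r\downarrow0$ by monotone convergence. Therefore $J^*$ is non-increasing on $[0,r_{n_f}]$, and it is finite and strictly increasing on $[r_{n_f},\vartheta]$. This proves the claim.

**Theorem 3(b).** A two-phase system meets the hypotheses of Theorem 1(b). Take the policy constructed there, and let $\delta$ be its rate. For some $k$, it has $\tau_k<\tau_k^*(\delta)$, while $\tau_1=\tau_1^*(\delta)$.

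Set $f(s)=M\mathbf 1\{s\ge1\}+\mathbf 1\{s\ge k\}$. By (14), $\tau_k^*$ is Lipschitz in $r$, and $\tau_1^*$ is affine with negative slope. For large $M$, the function $J^*$ is therefore decreasing. Every feasible threshold policy then costs at least $J^*(\delta)$, whereas the constructed policy costs strictly less. ∎

**Corollary 1.** For $f(s)=\mathbf 1\{s\ge k\}$, we have $J_{\rm p}=\tau_k^{\rm p}$. Also $\Gamma_1=e_0$ if $k=1$, and $\Gamma_1=e_0(G_{k-1}+K_{k-1})=e_0\beta G_{k-2}$ if $k\ge2$.

If (16) holds, the proof of Theorem 3(a) shows that every $\tau_k^*(r)$ is non-increasing. Hence so is $J^*(r)$, for every non-decreasing $f$. If (16) fails at $k$, then $\pi_\vartheta$ is not optimal for this step penalty with $\delta=1$.

In case 1, write $a=Q_1\le\beta$. Then $G_j=a^j$, $\tau_k^{\rm p}=\vartheta a^{k-1}$ and $\vartheta\le e_0$. This gives (16).

In case 2, let $p_j=e_0+(1-e_0)(\alpha+\beta-1)^j$ be the probability that the uncontrolled chain is BAD $j$ slots after being BAD. Since $\beta\ge\alpha$, we have $p_j\ge\min\{e_0,\beta\}\ge1/2$. Counting the inversions caused by deliveries gives

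$$
\tau_1^{\rm p}=(1-\alpha)(1-\tau_1^{\rm p})+\beta\tau_1^{\rm p}-\vartheta\,\mathbb E[h(2p_D-1)] . \tag{21}
$$

Thus $\tau_1^{\rm p}\le e_0$.

Under the persistent policy, an attempt is in progress in every BAD slot. Given the past, its remaining duration is distributed as $D-i$ conditioned on $D>i$, where $i\ge0$ is the elapsed time. By hypothesis, this is stochastically at most $D$.

The error survives the next $j$ slots with probability $\mathbb E[\beta^{j-Z}a^Z]$. Here $a=(1-p_s)\beta+p_s(1-\beta)\le\beta$, and $Z$ counts the completions of back-to-back attempts in those slots. This count is stochastically at least as large as it is from a fresh attempt, so the survival probability is at most $G_j$. Consequently, for $k\ge2$,

$$
\tau_k^{\rm p}\le\tau_1^{\rm p}G_{k-1}\le e_0\beta G_{k-2}.\qquad∎
$$

## Appendix G: Proof of Theorem 4

Let $b_t=\delta t-N_t-1$ and $\chi_t=b_t/\sqrt{t+1}$. The rule transmits at an epoch exactly when $S_t\chi_t\ge1$. A transmission requires $b_t>0$, so $N_t\le\delta t$ by induction. Consequently $-1\le\chi_t\le\sqrt{t+1}$, and $|\chi_{t+1}-\chi_t|=O(t^{-1/2})$ uniformly over sample paths.

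*Local rates.* Let $\varphi:[-1,\infty)\to[0,1]$ be Lipschitz and eventually constant. Apply Appendix B with the weights $\varphi(\chi_t)$. If the limiting average weight $\omega$ is positive, the weighted frequencies divided by $\omega$ form a profile. Call its rate $r_\varphi$.

Put $\Psi(c)=\int_{-1}^c\varphi$ and $V(b,\sigma)=\sigma\Psi(b/\sigma)$. With $c=b/\sigma$, we have $\partial_bV=\varphi(c)$ and $\partial_\sigma V=\Psi(c)-c\varphi(c)$. The latter is bounded, because $\varphi$ is eventually constant. Writing $V_t=V(b_t,\sqrt{t+1})$, we obtain

$$
V_{t+1}-V_t=\varphi(\chi_t)(\delta-\psi_t)+O\big((t+1)^{-1/2}\big).
$$

Sum over $t<T$, divide by $T$ and take expectations. Since $V_T\ge0$, this gives $r_\varphi\le\delta$. If $\varphi$ has bounded support, then $V_T=O(\sqrt T)$, and so $r_\varphi=\delta$.

*Identifying the limit.* Choose $M\ge2$ with $r_M<\delta$. Cover $[-1,\infty)$ by the relatively open sets

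$$
I_0=(1,\infty),\quad I_1=(\tfrac12,2),\quad I_n=\big(\tfrac1{n+1},\tfrac1{n-1}\big)\ \ (2\le n\le M),\quad I_\infty=[-1,\tfrac1M).
$$

Take a Lipschitz partition of unity subordinate to this cover. Along a further subsequence, any limit profile of the rule is a convex combination of the corresponding weighted profiles. Consider those with positive weight.

- On $I_n$ with $1\le n\le M$, the rule idles below age $n$ and transmits above it. The weighted profile is therefore a threshold profile. Its rate is $\delta$, which forces $\delta\le\vartheta$.
- On $I_0$, the rule is persistent. The weighted profile is the threshold profile of rate $\vartheta$, and $\vartheta\le\delta$.
- On $I_\infty$, the rule idles at all ages up to $M$. The weighted profile would have rate $\delta$, with $x_k=\delta$ for $k\le M$. It would then agree with (11) up to index $M$, and Appendix E would give $\delta\le r_M$. So this piece has zero weight.

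Every piece of positive weight is thus the threshold profile of rate $\min\{\delta,\vartheta\}$. All limit points coincide with this profile, which proves convergence.

*Costs.* If $f$ is bounded, then $\sum_k\Delta_k<\infty$, and dominated convergence shows that the cost of the rule is $J^*(\min\{\delta,\vartheta\})$. In Models 1 and 2, Appendix A gives $\Pr(S_t\ge k)\le\beta^{k-1}$ under every policy. The same conclusion then holds whenever $\sum_kf(k)\beta^k<\infty$. Under (4) and (16), this cost is optimal by Corollary 1. ∎
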